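# A SHORT PROOF OF SHARP ADAPTATION FOR HETEROSCEDASTIC GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Efromovich and Pinsker (1996) state that a blockwise shrinkage estimator attains the sharp minimax Mean Integrated Squared Error (MISE) in heteroscedastic regression with fixed or random design. We give a short self-contained proof under their assumptions: normal errors, a periodic Sobolev class of integer order, and positive scale and design density with bounded derivatives. The upper bound comes from an inequality of Euclidean geometry, applied on one event of high probability. The lower bound comes from one Gaussian prior. The printed estimator needs two corrections: a positive part must be read as an indicator and, for random design only, the noise level must be multiplied by an explicit factor tending to one. We prove the theorem with these corrections and show that it is false without them.

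*Key words and phrases:* Adaptation, blockwise shrinkage, heteroscedastic regression, Pinsker constant, spacings.

## 1. Introduction

Suppose that we observe the pairs $(Y_i,x_i)$, where

$$Y_i=f(x_i)+\sigma(x_i)\xi_i,\qquad i=1,\dots,n, \tag{1.1}$$

and the errors $\xi_i$ are i.i.d. standard normal and independent of the predictors. Let $h$ be a density on $[0,1]$ with distribution function $H$. In the *fixed design* model $H(x_i)=i/(n+1)$. In the *random design* model $x_1<\dots<x_n$ is an ordered sample from $h$. Put $x_0=0$ and $x_{n+1}=1$, and let $\|\cdot\|$ be the norm of $L_2[0,1]$. The assumptions are those of Efromovich and Pinsker (1996), hereafter EP.

**A.** For a positive integer $m$ and some $Q>0$, the function $f$ lies in
$$\mathcal F(m,Q)=\{f:\ \|f\|^2+\|f^{(m)}\|^2\le Q,\ \ f^{(l)}(0)=f^{(l)}(1)\text{ for }0\le l<m\}.$$

**B.** The functions $\sigma$ and $h$ are positive on $[0,1]$, with bounded first derivatives.

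Set $\lambda^2=\sigma^2/h$, $d=\int_0^1\lambda^2(x)dx$ and

$$R_n=\Big[\frac{m}{\pi(m+1)}\Big]^{2m/(2m+1)}[(2m+1)Q]^{1/(2m+1)}\Big(\frac dn\Big)^{2m/(2m+1)}.$$

The main result of EP, their Theorem 3.1, says that an estimator using none of $m,Q,\sigma,h$ has maximal MISE $R_n(1+o(1))$, which is the best possible. Their lower bound is local, and it also covers the signal-in-noise model

$$dY(x)=f(x)dx+n^{-1/2}\lambda(x)dw(x), \tag{1.2}$$

where $w$ is Brownian motion.

For the lower bound, EP partition the interval, apply the bounds of Pinsker (1980) and Golubev and Nussbaum (1990) to each piece, and invoke the equivalence theorem of Brown and Low (1996). They refer the random design to another paper. For the upper bound they use three lemmas of Efromovich (1985), which require four moment conditions. Three conditions are verified at length and the fourth is left to the reader.

Later proofs treat other estimators under more general errors. Galtchouk and Pergamenshchikov (2009a,b) consider equidistant design, using an oracle inequality, a partition of the interval and the van Trees inequality. Efromovich (2013) uses sample splitting and moment conditions on block statistics. For blockwise Stein rules in sequence models, see Cavalier and Tsybakov (2001) and, with correlated noise, Goldenshluger and Tsybakov (2001).

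The present proof needs no equivalence of experiments, partition of the interval or sample splitting. It computes no moments of the shrinkage weights or of the variance estimator. The reason is that any term of order $n^{-1}\ln^c n$ is negligible, so both the short blocks and an exceptional event can be bounded crudely. In every remaining block the error has nearly its nominal length and is nearly orthogonal to the signal, and geometry does the rest. Apart from textbook probability, the only result quoted is a chi-square tail bound.

The geometric picture is due to Stein (1956); see Beran (2010) and Brown and Zhao (2012). The prior variances and comparison weights are those of Pinsker (1980). Multiplying the prior by the noise level is a continuous version of the way EP divide $Q$ among subintervals. For Pinsker's bound under nonquadratic losses in white noise, see Tsybakov (1997).

Section 2 proves the lower bound and Section 3 the upper bound. Section 4 shows why the printed estimator has to be corrected.

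## 2. Lower Bound

Throughout, $n$ is sufficiently large and $|\cdot|$ is the Euclidean norm. Constants $C$, $c$ and those in $O(\cdot)$ are nonrandom and do not depend on $n$ or $f$.

Let $\varphi_0=1$, $\varphi_{2r-1}(x)=\sqrt2\sin(2\pi rx)$ and $\varphi_{2r}(x)=\sqrt2\cos(2\pi rx)$. Put $\theta_j=\int_0^1f\varphi_j$ and $\omega_j=2\pi\lceil j/2\rceil\ge\pi j$. Assumption A gives $\sum_j\omega_j^{2m}\theta_j^2\le Q$. In particular, $\int|f'|$ and $\max|f|$ are bounded on $\mathcal F(m,Q)$.

Define $N\asymp n^{1/(2m+1)}$ by the first of the equalities

$$\frac{Q}{(\pi N)^{2m}}=\frac{dN}{n}\int_0^1x^m(1-x^m)dx,\qquad R_n=\frac{dN}{n}\int_0^1(1-x^m)dx. \tag{2.1}$$

The second follows because the integrals equal $m/[(m+1)(2m+1)]$ and $m/(m+1)$.

Fix $f_0\in\mathcal F(m,Q)$ and any sequence $D_n\to\infty$. Put $\delta_n=n^{-m/(2m+1)}$ and
$$\mathcal F_n=\{f:\ f-f_0\in\mathcal F(m,Q),\ \|f-f_0\|^2\le D_n\delta_n^2/4\}.$$

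**Theorem 2.1.** *Let assumption* B *hold. In model* (1.1) *with either design, and in model* (1.2), *for every $\gamma\in(0,1)$,*

$$\inf_{\tilde f}\sup_{f\in\mathcal F_n}P_f\{\|\tilde f-f\|^2\ge(1-\gamma)R_n\}\to1 .$$

*The estimators $\tilde f$ may depend on $f_0,D_n,m,Q,\sigma$ and $h$.*

Since $\delta_n^{-2}R_n$ is a constant and $D_n\to\infty$, we recover Theorem 2.1 and Corollary 2.1 of EP.

**Corollary 2.1.** *Under the conditions of Theorem* 2.1,
$$\inf_{\tilde f}\sup_{f\in\mathcal F_n}E_f\min(\delta_n^{-2}\|\tilde f-f\|^2,D_n)\ge\delta_n^{-2}R_n(1+o(1)).$$

**Proof of Theorem 2.1.** Fix $\alpha\in(0,1)$. Choose an infinitely differentiable $u$ with compact support in $(0,1)$ such that $0\le u\le\lambda$ and $\|u\|^2\ge(1-\alpha)d$. Put $p_j=\omega_j/(\pi N)$ and $J=\{j:\alpha<p_j<1\}$.

For a continuous $F\ge0$ on $[\alpha,1]$, say that $\eta=\sum_{j\in J}\eta_j\varphi_j$ has *spectrum* $F$ if the $\eta_j$ are independent centered normal variables with variances $F(p_j)/n$. Then

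$$\|u\eta\|^2=\frac Nn\Big[\|u\|^2\int_\alpha^1F(x)dx+o_P(1)\Big]. \tag{2.2}$$

Indeed, the mean of the left side is $n^{-1}\|u\|^2\sum_JF(p_j)$, because $\varphi_{2r-1}^2+\varphi_{2r}^2=2$. Its variance is $2n^{-2}\sum_{j,l\in J}F(p_j)F(p_l)\langle u^2\varphi_j,\varphi_l\rangle^2$, which is $O(N/n^2)$ by Bessel's inequality.

*The prior.* Take $f=f_0+ug$, where $g$ has spectrum $x^{-m}-1$. By (2.2), $\|ug\|^2=O_P(\delta_n^2)$. The polynomial $(\pi N)^{-m}g^{(m)}$ has spectrum $x^m(1-x^m)$. Hence (2.1) and (2.2) show that $\|ug^{(m)}\|^2$ converges in probability to a number less than $Q$. For $l<m$ we have $E\|g^{(l)}\|^2=O(N^{2l+1}/n)=o(1)$. By Leibniz's rule, $\|ug\|^2+\|(ug)^{(m)}\|^2$ has the same limit as $\|ug^{(m)}\|^2$. Since $ug$ vanishes near $0$ and $1$, the prior probability of $\mathcal F_n$ tends to one.

*The posterior.* For $g_a=\sum_Ja_j\varphi_j$ the log-likelihood is quadratic in $a$. Its information matrix $M$ is given by
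$$a^\top Ma=n\int(u/\sigma)^2g_a^2\,dH_n .$$
Here $H_n$ is the empirical distribution function of the predictors, and $H_n=H$ in model (1.2). Integration by parts and the inequalities $u\le\lambda$ and $\|g_a'\|\le\pi N|a|$ yield

$$n^{-1}a^\top Ma\le|a|^2+\sup|H_n-H|\int_0^1|(u^2\sigma^{-2}g_a^2)'|\le(1+CN\sup|H_n-H|)|a|^2 .$$

Now $\sup|H_n-H|=O_P(n^{-1/2})$ and $N=O(n^{1/3})$. Thus $M\le(1+\alpha)nI$ with probability tending to one. On this event the posterior of $a$ is normal with covariance

$$\Big[M+n\,\mathrm{diag}\Big(\frac1{p_j^{-m}-1}\Big)\Big]^{-1}\ \ge\ \mathrm{diag}\Big(\frac{1-p_j^m}{(1+\alpha)n}\Big).$$

So, given such data, $f-\tilde f$ is distributed as $u\eta+\chi$, where $\eta$ has spectrum $(1-x^m)/(1+\alpha)$ and $\chi$ is independent of $\eta$. Put $e=\chi/\|\chi\|$, or $e=0$ if $\chi=0$. Projection on the orthogonal complement of $\chi$ gives

$$\|u\eta+\chi\|^2\ge\|u\eta\|^2-\langle u\eta,e\rangle^2,\qquad\text{where}\quad E\langle u\eta,e\rangle^2\le n^{-1}\max u^2=o(N/n).$$

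By (2.2), uniformly in $\tilde f$,

$$\|\tilde f-f\|^2\ge\frac{dN}{n}\Big[\frac{1-\alpha}{1+\alpha}\int_\alpha^1(1-x^m)dx-o_P(1)\Big]$$

under the joint law of $f$ and the data. If $\alpha$ is small, (2.1) shows that the loss exceeds $(1-\gamma)R_n$ with joint probability tending to one. The supremum in the theorem is at least this probability minus the prior probability of $f\notin\mathcal F_n$. This proves the theorem.

## 3. Sharp Adaptive Estimation

For an even window $s$ put
$$A_i=[x_{\max(0,i-s/2)},\,x_{\min(i+s/2,n+1)}),\qquad \hat\theta_j(s)=s^{-1}\sum_{i=1}^nY_i\int_{A_i}\varphi_j(x)dx .$$

We keep the tuning sequences of EP. These are $S=\lfloor n^{1/6}\ln n\rfloor$, $L=2\lfloor n^{4/9}\ln^6n\rfloor$, and two windows. For fixed design $s_n=s_n'=2$. For random design
$$s_n=2\lfloor\ln(\ln(n+3)+3)\rfloor,\qquad s_n'=2\lfloor n^{1/3}\ln^6n+1\rfloor .$$
Set $\hat d=nL^{-1}\sum_{j=L+1}^{2L}\hat\theta_j^2(s_n')$, or $\hat d=d$ if $d$ is known.

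Let $\kappa(s)=1$ for fixed design and $\kappa(s)=1+1/s$ for random design. For the block $T_k=\{k(k-1)+1,\dots,k(k+1)\}$ define

$$y_k=(\hat\theta_j(s_n))_{j\in T_k},\qquad v_k=2k\,\kappa(s_n)\hat d/n,\qquad t_k=1/\ln(k+3), \tag{3.1}$$

$$\hat\Lambda_k=(1-v_k/|y_k|^2)\,I\{|y_k|^2>(1+t_k)v_k\}. \tag{3.2}$$

The estimator is

$$\hat f_n=\hat\theta_0(s_n)+\sum_{k=1}^S\hat\Lambda_k\sum_{j\in T_k}\hat\theta_j(s_n)\varphi_j. \tag{3.3}$$

It differs from the one printed in EP only by the indicator in (3.2) and, for random design, the factor $\kappa(s_n)$ in (3.1).

**Theorem 3.1.** *Let assumptions* A *and* B *hold in model* (1.1), *with fixed or random design and with $d$ known or unknown. Then the estimator* (3.3) *satisfies*

$$\sup_{f\in\mathcal F(m,Q)}E_f\|\hat f_n-f\|^2=R_n(1+o(1)),$$

*and the minimax MISE over $\mathcal F(m,Q)$ is also $R_n(1+o(1))$.*

**Remark 3.1.** The proof works for any even $s_n$ with $2\le s_n\le n^{2/5}$ and $\kappa(s_n)\to1$. If also $s_n/\ln n\to\infty$, then $\kappa(s_n)-1=o(t_S)$, and the same proof allows the factor to be omitted. Thus another valid correction for random design is to use the window $s_n'$ throughout.

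**Remark 3.2.** Like Theorem 3.1 of EP, our theorem concerns normal errors. The extension to other errors that EP mention in their Remark 3.3 is not treated here.

**Proof of Theorem 3.1.** The lower bounds follow from Theorem 2.1 with $f_0=0$. We deduce the upper bound from three assertions, which are proved afterwards. Put $\varepsilon=\ln^{-2}n$. In (b) and (c), $s$ is any even integer with $2\le s\le n^{2/5}$, and $l_i$ is the length of $A_i$. Constants do not depend on $s$ or on the block.

**(a)** *Let $y=\theta+z$ be Euclidean vectors, $v\ge0$, $0<t\le1$, and $\Lambda=(1-v/|y|^2)I\{|y|^2>(1+t)v\}$. Then*

$$|\Lambda y-\theta|^2\le2|z|^2+4v. \tag{3.4}$$

*If moreover $v>0$, $\big||z|^2-v\big|\le tv/8$ and $|\langle z,\theta\rangle|\le t|\theta|\sqrt v/8$, then*

$$|\Lambda y-\theta|^2\le(1+2t)\frac{|\theta|^2v}{|\theta|^2+v}. \tag{3.5}$$

**(b)** *With probability $1-O(n^{-1}\ln^4n)$ the design satisfies*

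$$\Delta:=\max_il_i\le\frac{Cs\ln n}{n},\qquad s^{-2}\sum_{i=1}^n\sigma^2(x_i)l_i^2=\frac{\kappa(s)d}{n}(1+O(\varepsilon)). \tag{3.6}$$

**(c)** *Condition on a design satisfying* (3.6), *and put $z_j=\hat\theta_j(s)-\theta_j$. Then $Ez_j^2\le Cn^{-1}\ln n$ for all $j$. Let $T=\{2p+1,\dots,2q\}$ have $b\ge\ln^6n$ elements, with $2q\le\sqrt n$, and put $V=b\kappa(s)d/n$. With probability at least $1-4n^{-2}$, the subvectors $z_T$ and $\theta_T$ satisfy*

$$|z_T|^2=V(1+O(\varepsilon)),\qquad|\langle z_T,\theta_T\rangle|\le C\varepsilon|\theta_T|\sqrt V. \tag{3.7}$$

We also use a covering property. The interval $[x_p,x_{p+1})$ lies in $A_i$ exactly when $p-s/2<i\le p+s/2$. Hence, on $[0,1)$,

$$s^{-1}\sum_{i=1}^nI_{A_i}\le1,\quad\text{with equality outside }A_1\cup A_n. \tag{3.8}$$

Put $K=\lceil\ln^6n\rceil$. Let $\Omega$ be the event on which:

- (3.6) holds for both $s_n$ and $s_n'$;
- (3.7) holds with $s=s_n$ for every $T_k$, $K<k\le S$;
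- (3.7) holds with $s=s_n'$ for $T=\{L+1,\dots,2L\}$.

By (b), (c) and the union bound, $P_f(\Omega^c)=O(n^{-1}\ln^4n)$.

*The exceptional event.* The $\hat\theta_j(s)$ are the Fourier coefficients of $s^{-1}\sum_i Y_iI_{A_i}$, and $0\le\hat\Lambda_k\le1$. So (3.8) gives $\|\hat f_n\|\le\max_i|Y_i|$, and
$$\|\hat f_n-f\|^2\le C\ln^2n+C\sum_i\xi_i^2I\{|\xi_i|>\ln n\}.$$
Therefore $\Omega^c$ contributes $O(n^{-1}\ln^6n)=o(R_n)$ to the MISE.

*The noise level.* For $T=\{L+1,\dots,2L\}$ we have $|\theta_T|^2\le QL^{-2}=O(\varepsilon^2L/n)$. Also $\kappa(s_n')=1+O(\varepsilon)$. By (3.7) and the triangle inequality,

$$\hat d=d(1+O(\varepsilon))\quad\text{on }\Omega. \tag{3.9}$$

*The short blocks.* By (3.4), (3.9) and the first statement of (c), the indices $j\le K(K+1)$ contribute $O(K^2n^{-1}\ln n)=o(R_n)$ to $E_f\{\|\hat f_n-f\|^2I_\Omega\}$.

*The remaining indices.* Since $\varepsilon=o(t_S)$, relations (3.7) and (3.9) allow us to apply (3.5) on $\Omega$ to every block with $K<k\le S$. For $a\ge0$, $v>0$ and any real $\mu$,
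$$av/(a+v)\le(1-\mu)^2a+\mu^2v .$$
Take $\mu_k=(1-[k(k-1)/N]^m)_+$. Then $0\le1-\mu_k\le(j/N)^m$ for $j\in T_k$. The indices $j>S(S+1)$ omitted from (3.3) satisfy $j/N\ge1$. Hence on $\Omega$ the loss from all $j>K(K+1)$ is at most

$$(1+2t_K)\Big[\sum_j(j/N)^{2m}\theta_j^2+\sum_k\mu_k^2v_k\Big]\le(1+o(1))\Big[\frac{Q}{(\pi N)^{2m}}+\frac{dN}{n}\int_0^1(1-x^m)^2dx\Big].$$

Here we used (3.9), $\kappa(s_n)\to1$, and the fact that $\sum_k(2k/N)\mu_k^2$ is a Riemann sum with mesh $O(N^{-1/2})$. By (2.1) the last bracket equals $R_n$. It remains to prove (a)–(c).

**Proof of (a).** The quantity $|\Lambda y-y|^2$ equals either $|y|^2\le2v$ or $v^2/|y|^2\le v$. This gives (3.4).

For (3.5) put $a=|\theta|^2$. The hypotheses and $2\sqrt{av}\le a+v$ imply
$$(1-t/4)(a+v)\le|y|^2\le(1+t/4)(a+v).$$
Note also that $(1+t)/(1-t/4)\le1+2t$.

If $|y|^2\le(1+t)v$, the loss is $a$ and $a+v\le(1+2t)v$, so (3.5) holds.

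Otherwise $(1+t)v<(1+t/4)(a+v)$, which gives $t(a+v)\le8a/3$. In this case $\Lambda y-\theta=z-vy/|y|^2$, and expanding the square yields

$$\begin{aligned}|y|^2|\Lambda y-\theta|^2&=a|z|^2-\langle z,\theta\rangle^2+(\langle z,\theta\rangle+|z|^2-v)^2\\&\le(1+t/8)av+t^2v(a+v)/32\ \le\ (1+t)av.\end{aligned}$$

Division by $|y|^2\ge(1-t/4)(a+v)$ gives (3.5).

**Proof of (b).** We may write $H(x_i)=\Gamma_i/\Gamma_{n+1}$ with $\Gamma_i=e_1+\dots+e_i$. Here $e_i=1$ for fixed design, and the $e_i$ are independent standard exponential variables for random design. Then $\int_{A_i}h=G_i/\Gamma_{n+1}$, where $G_i$ is a sum of $r\le s$ consecutive $e$'s. We have $r=s$ for all but at most $s$ indices $i$.

In the exponential case,
$$EG_i^2=r(r+1),\qquad \mathrm{Var}(G_i^2)=r(r+1)(4r+6),$$
and $G_i$, $G_{i'}$ are independent when $|i-i'|\ge s$. The function $\psi=(\sigma/h)^2\circ H^{-1}$ is positive and Lipschitz on $[0,1]$, with integral $d$. So for either design the sum $U=n^{-1}\sum_{i=1}^n\psi(i/n)(G_i/s)^2$ satisfies
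$$EU=\kappa(s)d+O(s/n),\qquad\mathrm{Var}(U)=O(1/n).$$

By the union bound and the inequalities of Kolmogorov and Chebyshev, with probability $1-O(n^{-1}\varepsilon^{-2})$,

$$\max_{i\le n+1}e_i\le2\ln n,\qquad\max_{i\le n+1}|\Gamma_i-i|\le\varepsilon n,\qquad|U-EU|\le\varepsilon .$$

On this event $l_i\le CG_i/n$, which gives the bound on $\Delta$. Moreover, $H(x_i)=i/n+O(\varepsilon)$ and, by assumption B, $l_ih(x_i)=n^{-1}G_i(1+O(\varepsilon))$. Thus $s^{-2}\sum_i\sigma^2(x_i)l_i^2=n^{-1}U(1+O(\varepsilon))$, and (3.6) follows.

**Proof of (c).** By (3.6), $\sqrt n\,\Delta=O(\varepsilon)$. Write $z_j=\beta_j+\zeta_j$, where $\beta_j=Ez_j$ and the $\zeta_j$ are centered and jointly normal. By (3.8),

$$|\beta_j|\le\sqrt2\int_0^1\Big|s^{-1}\sum_if(x_i)I_{A_i}-f\Big|\le\sqrt2\,\Delta\Big(s^{-1}\sum_i\int_{A_i}|f'|+2\max|f|\Big)\le C\Delta .$$

In particular $|\beta_T|\le C\varepsilon\sqrt V$.

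For a polynomial $g=\sum a_j\varphi_j$, the Cauchy–Schwarz inequality and (3.8) give

$$\mathrm{Var}\Big(\sum_ja_j\zeta_j\Big)=s^{-2}\sum_i\sigma^2(x_i)\Big(\int_{A_i}g\Big)^2\le\frac{C\Delta}{s}\|g\|^2\le\rho|a|^2,\qquad\rho=\frac{C\ln n}{n}.$$

The bound on $Ez_j^2$ follows, and all eigenvalues of the covariance of $\zeta_T$ are at most $\rho$. For $r\le\sqrt n$,

$$\Big(\int_{A_i}\varphi_{2r-1}\Big)^2+\Big(\int_{A_i}\varphi_{2r}\Big)^2=2\Big(\frac{\sin\pi rl_i}{\pi r}\Big)^2=2l_i^2(1+O(\varepsilon)).$$

So by (3.6) that covariance has trace $\tau=V(1+O(\varepsilon))$.

We now use Lemma 1 of Laurent and Massart (2000). For independent standard normal $Z_i$, weights $w_i\ge0$ and $x>0$, it gives

$$P\Big\{\Big|\sum_iw_i(Z_i^2-1)\Big|>2|w|\sqrt x+2x\max_iw_i\Big\}\le2e^{-x}.$$

Take the eigenvalues as weights, so that $|w|^2\le\rho\tau$, and take $x=2\ln n$. Together with the normal tail bound, this shows that with probability at least $1-4n^{-2}$,

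$$\big||\zeta_T|^2-\tau\big|\le2\sqrt{\rho\tau x}+2\rho x,\qquad|\langle\zeta_T,\theta_T\rangle|\le|\theta_T|\sqrt{2\rho x}.$$

Since $b\ge\ln^6n$, we have $\rho x=O(\varepsilon^2V)$. Thus (3.7) holds for $\zeta_T$, and adding $\beta_T$ preserves it. This completes the proof of Theorem 3.1.

## 4. Estimation Without the Corrections

### 4.1. The indicator

Put $\hat\Theta_k=|y_k|^2/(2k)-\hat d/n$. Formula (3.4) of EP prints the weight as

$$\hat\Theta_k(\hat\Theta_k+\hat d/n)^{-1}(\hat\Theta_k-t_k\hat d/n)_+ .$$

For $f=c\varphi_1$ with small $c>0$, the first weight then tends in probability to $c^2/2\ne1$, so the estimator is inconsistent. The last factor is evidently a misprint for $I\{\hat\Theta_k>t_k\hat d/n\}$. With this reading, their estimator is exactly (3.3) for fixed design. For random design it is (3.3) with $\kappa(s_n)$ omitted.

### 4.2. The noise level for random design

Random spacings inflate the variance by the factor $1+1/s$. For $s=2$ this is the familiar factor $3/2$ for convolution-type kernel estimators; see Chu and Marron (1991). Although $1/s_n\to0$, it is much larger than the thresholds of the last blocks. Blocks of pure noise are therefore retained.

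**Proposition 4.1.** *Let assumption* B *hold in model* (1.1) *with random design. Let $\check f_n$ be the estimator* (3.3), *with the tuning sequences of EP and with $v_k=2k\hat d/n$. Then at $f=0$, whether $d$ is known or not,*

$$E_0\|\check f_n\|^2\ge c\,n^{-2/3}(\ln n/\ln\ln n)^2$$

*for some $c>0$ and all large $n$. Hence $R_n^{-1}E_0\|\check f_n\|^2\to\infty$ for every $m\ge1$ and $Q>0$.*

**Proof.** The event $\Omega$ does not involve the weights, and its probability tends to one. On $\Omega$, relations (3.7) and (3.9) give
$$|y_k|^2=v_k(1+s_n^{-1}+O(\varepsilon)),\qquad S/2\le k\le S .$$
For these $k$, both $t_k$ and $\varepsilon$ are $o(1/s_n)$. So each such block is retained, and it contributes the loss
$$(|y_k|^2-v_k)^2/|y_k|^2=(1+o(1))\,2kd/(ns_n^2).$$
The sum over $k$ is at least $cS^2/(ns_n^2)$, which proves the proposition.

The step of EP that fails is their inequality (3.10), the one left to the reader. At $f=0$ it requires $E_0\hat\Theta_S^4=O(S^{-2}n^{-4})$, whereas $\hat\Theta_S=(1+o(1))d/(ns_n)$ on $\Omega$. By Theorem 3.1, their conclusion that sharp adaptation is possible for both designs stands, with the same constant and under the same assumptions.

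## References

Beran, R. (2010). The unbearable transparency of Stein estimation. *IMS Collections* **7**, 25-34.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24**, 2384-2398.

Brown, L. D. and Zhao, L. H. (2012). A geometrical explanation of Stein shrinkage. *Statist. Sci.* **27**, 24-30.

Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* **10**, 247-282.

Chu, C.-K. and Marron, J. S. (1991). Choosing a kernel regression estimator (with discussion). *Statist. Sci.* **6**, 404-436.

Efromovich, S. (1985). Nonparametric estimation of a density with unknown smoothness. *Theory Probab. Appl.* **30**, 557-568.

Efromovich, S. (2013). Nonparametric regression with the scale depending on auxiliary variable. *Ann. Statist.* **41**, 1542-1568.

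Efromovich, S. and Pinsker, M. (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. *Statist. Sinica* **6**, 925-942.

Galtchouk, L. and Pergamenshchikov, S. (2009a). Sharp non-asymptotic oracle inequalities for nonparametric heteroscedastic regression models. *J. Nonparametr. Stat.* **21**; arXiv:1002.1538.

Galtchouk, L. and Pergamenshchikov, S. (2009b). Adaptive asymptotically efficient estimation in heteroscedastic nonparametric regression. *J. Korean Statist. Soc.* **38**; arXiv:1002.1537.

Goldenshluger, A. and Tsybakov, A. (2001). Adaptive prediction and estimation in linear regression with infinitely many parameters. *Ann. Statist.* **29**, 1601-1619.

Golubev, G. K. and Nussbaum, M. (1990). A risk bound in Sobolev class regression. *Ann. Statist.* **18**, 758-778.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302-1338.

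Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problemy Peredachi Informatsii* **16**(2), 52-68.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 197-206.

Tsybakov, A. B. (1997). Asymptotically efficient signal estimation in $L_2$ under general loss functions. *Problems Inform. Transmission* **33**, 78-88.
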